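# Learning Rates for the Powerball Method on Quadratics: Acceleration for γ > 1/2 and Divergence of Barzilai–Borwein Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powered optimization replaces the gradient g by sign(g)|g|^γ. How to choose its learning rate has been posed as an open problem, with Barzilai–Borwein (BB) steps as the proposed answer. We study this problem on convex quadratics, with the condition number κ measured in the Powerball geometry. For every γ ∈ (1/2, 1), learning rates alone reduce the iteration complexity from O(κ log(1/ε)) to O(κ^θ log(1/ε)), with an explicit θ < 1 and no further dependence on the dimension. For γ = 0.9 we obtain θ < 0.821. The guarantee holds with exact gradients, and with variance-reduced gradients when the mini-batch size is a sufficiently large polynomial in the condition numbers. With exact gradients, a secant rule attains it without knowing any problem constant. In contrast, for every γ ∈ (0, 1) and dimension d ≥ 4, the BB rule of the Powerball geometry diverges geometrically on an open set of strictly convex quadratics and starting points. The acceleration comes from a result for general convex functions: if the gradient is Hölder continuous with exponent γ ∈ (1/2, 1), gradient descent without momentum can converge polynomially faster than T^{−(1+γ)/2}.

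**Keywords:** Powerball function, learning rate, long steps, Barzilai–Borwein method, Hölder smoothness

## 1. Introduction

Many learning tasks take the form

$$\min_{w\in\mathbb R^d} f(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$

The Powerball method (Yuan et al., 2019) treats Problem (1) by the update

$$w_{k+1}=w_k-\eta_k\sigma_\gamma(v_k),\qquad \sigma_\gamma(v)=\operatorname{sign}(v)|v|^\gamma,\tag{2}$$

where $v_k$ estimates $\nabla f(w_k)$ and $\sigma_\gamma$ acts coordinatewise. This is steepest descent in the $\ell_p$ norm with $p=1+1/\gamma$. Yang (2023) combined (2) with the SVRG estimator to obtain PB-SVRGE. That work identified the choice of $\eta_k$ as an open problem and proposed BB-type rules for it.

When $\gamma=1$, two classical facts about quadratics explain why tuning the learning rate is worthwhile. Suitable learning rates improve the dependence on the condition number (Young, 1953), and BB steps always converge (Raydan, 1993). Both proofs separate the iteration into eigendirections. For $\gamma<1$ the Powerball function couples those directions, so neither proof applies. We show that the first fact survives for $\gamma>1/2$, while the second fails for every $\gamma\in(0,1)$.

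### 1.1 Our Contributions

- For convex functions with $\gamma$-Hölder gradient, $1/2<\gamma<1$, we construct learning rates that give gradient descent the rate $O(T^{-\rho})$ with $\rho>(1+\gamma)/2$ (Theorem 1).
- For the same $\gamma$ and for quadratic finite sums with convex average, these learning rates make the iteration complexity of PB-SVRGE sublinear in $\kappa$, given exact gradients or large mini-batches (Theorem 2). The exact version extends to a neighborhood of any nondegenerate local minimizer (Corollary 1).
- With exact gradients on convex quadratics, we attain the same complexity by a secant rule that needs neither function values nor problem constants (Theorem 3).
- For $0<\gamma<1$ and $d\ge4$, we prove that the $\ell_p$ BB rule diverges on an open set of quadratics (Theorem 4).

### 1.2 Notation

We write $p=1+1/\gamma$, $q=1+\gamma$ and $r=2/(1-\gamma)$, so that $1/p+1/q=1$. The standard inner product is $u\cdot v$. A general inner product and its norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Outside Section 4.2, constants hidden in $O(\cdot)$ depend only on $\gamma$ and on the parameter $\alpha$ introduced in Section 3.

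### 1.3 Organization of the Work

Section 2 reviews earlier work. Section 3 constructs and analyzes the learning rates. Section 4 treats adaptive rules, and Section 5 states what remains open.

## 2. Related Work

Stochastic Powerball methods were analyzed by Zhou et al. (2020) and Yang (2023). Maddison et al. (2021) related nonlinear gradient preconditioning to a Bregman gradient method in the dual space. Our change of viewpoint in Section 3.2 is the quadratic case of their duality.

For smooth convex functions, Altschuler and Parrilo (2025) obtained the silver rate $T^{-\log_2(1+\sqrt2)}$ through learning rates alone. Jeong and Hong (2026) showed that this rate is sharp for predetermined schedules. Grimmer et al. (2024) and Zhang and Jiang (2024) built such schedules by joining two shorter ones with a long step. Inequality (5) and our joining step are adapted from their work.

Those results require a Lipschitz gradient, whereas $\sigma_\gamma$ is only Hölder continuous. In the Hölder class, gradient descent attains $T^{-(1+\gamma)/2}$ (Devolder et al., 2014; Nesterov, 2015), and we know of no better exponent without momentum. Momentum methods attain $T^{-(1+3\gamma)/2}$ (Nemirovskii and Nesterov, 1985), but they change the update. Our new ingredients are a bound on how a long step amplifies errors and an unbalanced recursion that controls this amplification.

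Euclidean BB steps (Barzilai and Borwein, 1988) converge R-linearly on strictly convex quadratics (Dai and Liao, 2002), though not always superlinearly (Li et al., 2026). They can cycle on non-quadratic functions (Burdakov et al., 2019). In Theorem 4 the objective is quadratic, and the failure is due to the geometry.

## 3. Powered Optimization with Long Steps

Fix $\gamma\in(1/2,1)$ and $\alpha\in(0,2\gamma-1]$. Put $\beta=(1-\alpha)/(1+\alpha)$, so that $\alpha+\alpha\beta+\beta=1$. Define $\nu$, $\rho$ and $\theta$ by

$$\alpha^\nu+\beta^{\gamma\nu}=1,\qquad \rho=\frac1\nu-\frac1r,\qquad \theta=\frac q{2\rho}.\tag{3}$$

We claim that $1/2<\nu<1$. The left side of the first equation decreases in $\nu$. At $\nu=1/2$ it is at least $\sqrt\alpha+\sqrt\beta>1$. At $\nu=1$ it is below 1 exactly when

$$\gamma\log(1+\alpha)+(1-\gamma)\log(1-\alpha)>0.$$

This expression vanishes at $\alpha=0$ and has derivative $(2\gamma-1-\alpha)/(1-\alpha^2)$, so it is positive in our range. The claim follows, and it gives $\rho>q/2$ and $\theta<1$.

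Let $\pi_1=\alpha^\nu$, $\pi_2=\beta^{\gamma\nu}$ and $\pi_*=\min(\pi_1,\pi_2)$. For real $N>0$, define a finite sequence by

$$\mathbf h(N)=\begin{cases}(1),&N\le1,\\ \big(\alpha\,\mathbf h(\pi_1N),\ \alpha\beta,\ \beta\,\mathbf h(\pi_2N)\big),&N>1.\end{cases}$$

Its entries are positive and sum to 1. For $N\ge1$, the arguments at which the recursion stops lie in $(\pi_*,1]$ and sum to $N$. Hence the length $T$ of $\mathbf h(N)$ satisfies $N\le T\le2N/\pi_*$.

> **Algorithm 1: PB-SVRGE with long steps (PB-SVRGE-LS)**
>
> **Input:** $\tilde w$, constants $L\ge\mu>0$, mini-batch size $b$.
>
> Set $N=(128(L/\mu)^{q/2})^{1/\rho}$ and $(h_0,\dots,h_{T-1})=\mathbf h(N)$. Repeat the following epoch.
>
> 1. Set $g=\nabla f(\tilde w)$, $H=32\|g\|_q^{1-\gamma}/\mu$ and $w_0=\tilde w$.
> 2. For $k=0,\dots,T-1$, draw a multiset $S$ of $b$ independent uniform indices and set
> $$v_k=g+\frac1b\sum_{i\in S}\big(\nabla f_i(w_k)-\nabla f_i(\tilde w)\big),\qquad w_{k+1}=w_k-Hh_k\sigma_\gamma(v_k).$$
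> 3. Set $\tilde w=w_T$.

**Remark 1.** The search direction is that of PB-SVRGE, and there is no momentum or averaging. The *exact version* of Algorithm 1 uses $v_k=\nabla f(w_k)$.

### 3.1 Convergence Analysis for Hölder-Smooth Functions

Let $\phi$ be a convex function on a finite-dimensional inner product space, with a minimizer $x^*$. A *run* consists of points $x_0,\dots,x_T$ and vectors $g_0,\dots,g_T$ with $x_{k+1}=x_k-\eta_kg_k$. Following Devolder et al. (2014), we allow inexact gradients.

**Assumption 1.** *There are $M>0$ and $\delta\ge0$ such that, for all $k$ and $y$,*

$$-\delta\le\phi(y)-\phi(x_k)-\langle g_k,y-x_k\rangle\le\frac Mq\|y-x_k\|^q+\delta.\tag{4}$$

If $g_k=\nabla\phi(x_k)$ and $\|\nabla\phi(x)-\nabla\phi(y)\|\le M\|x-y\|^\gamma$ for all $x,y$, then (4) holds with $\delta=0$.

A run whose learning rates sum to $H$ has *defect at most $E$*, where $E\ge0$, if for all $y$ and $k$,

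$$H\big(\phi(x_T)-\phi(y)\big)+\frac{H^2}2\|g_T\|^2+\frac12\|x_T-y\|^2\le\frac12\|x_0-y\|^2+E,\tag{5}$$

$$\|x_k-x^*\|^2\le\|x_0-x^*\|^2+2E.\tag{6}$$

Expanding the square and using the lower bound in (4) gives, for every step,

$$\eta_k\big(\phi(x_k)-\phi(y)\big)+\frac12\|x_{k+1}-y\|^2\le\frac12\|x_k-y\|^2+\frac{\eta_k^2}2\|g_k\|^2+\eta_k\delta.\tag{7}$$

**Lemma 1.** *Under Assumption 1, one step with learning rate $H$ has defect at most $\frac12(MH)^r+3H\delta$.*

**Proof** Dividing $\phi$, $g_k$ and $\delta$ by $M$ and multiplying $H$ by $M$, we may assume $M=1$. Combine the lower bound in (4) at $x_1$ with the upper bound at $x_0$, and minimize over $y$. With $t=\|g_0-g_1\|$, this gives

$$\phi(x_1)\le\phi(x_0)-H\langle g_0,g_1\rangle-t^p/p+2\delta.$$

Multiply by $H$ and add (7). We obtain (5) with error $H^2t^2/2-Ht^p/p+3H\delta$. The first two terms are largest at $t^{p-2}=H$, where their sum is $(\frac12-\frac1p)H^r$. Taking $y=x^*$ gives (6). ∎

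**Lemma 2.** *Suppose a run satisfying Assumption 1 has three consecutive parts: a run with sum $\alpha H$ and defect at most $E_1$, one step with learning rate $\eta=\alpha\beta H$, and a run with sum $\beta H$ and defect at most $E_2$. Then its defect is at most*

$$E_1+\beta^{-2}(E_2+\eta\delta).$$

**Proof** Let the first part end at $x_j$. Put $D=\phi(x_T)-\phi(x_j)$ and $z=x_T-x_j$. Add (5) for the two outer parts to (7) for the middle step. Since $\alpha H+\eta=(1-\beta)H$,

$$\begin{aligned}&H\big(\phi(x_T)-\phi(y)\big)-(1-\beta)HD+\frac{\alpha^2H^2-\eta^2}2\|g_j\|^2+\frac{\beta^2H^2}2\|g_T\|^2\\&\qquad+\frac12\|x_T-y\|^2\le\frac12\|x_0-y\|^2+E_1+E_2+\eta\delta.\end{aligned}\tag{8}$$

Next apply (5) to the last part with $y=x_j$ and with $y=x_T$. The sum of these two inequalities is

$$\beta HD+\beta^2H^2\|g_T\|^2+\frac12\|z\|^2\le\frac{\eta^2}2\|g_j\|^2+\frac12\|z+\eta g_j\|^2+2E_2.$$

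The terms $\frac12\|z\|^2$ cancel, and (4) gives $\langle g_j,z\rangle\le D+\delta$. Thus

$$\beta(1-\alpha)HD+\beta^2H^2\|g_T\|^2-\eta^2\|g_j\|^2\le2E_2+\eta\delta.\tag{9}$$

Add $\lambda=(\beta^{-2}-1)/2$ times (9) to (8). The coefficient of $D$ vanishes, because $(1+\beta)(1-\alpha)=2\beta$ implies $\lambda\beta(1-\alpha)=1-\beta$. The coefficient of $\|g_j\|^2$ is $(\alpha^2H^2-\beta^{-2}\eta^2)/2=0$, and that of $\|g_T\|^2$ is $H^2/2$. The error is $E_1+\beta^{-2}E_2+(1+\lambda)\eta\delta$, and $1+\lambda\le\beta^{-2}$. This proves (5).

For (6), add (5) for the first part to (7) for the middle step, with $y=x^*$. As $\eta\le\alpha H$, we get

$$\|x_{j+1}-x^*\|^2\le\|x_0-x^*\|^2+2E_1+2\eta\delta.$$

Inequality (6) for the two outer parts now covers every iterate. ∎

**Theorem 1.** *Let $1/2<\gamma<1$ and $N\ge1$. Under Assumption 1, a run with learning rates $H\mathbf h(N)$ has defect at most*

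$$E=\frac12\big(MHN^{-\rho}\big)^r+C_0N^5H\delta,\tag{10}$$

*where $C_0$ depends only on $\gamma$ and $\alpha$. In particular, if $\delta=0$, $\|x_0-x^*\|\le R$ and $H=R^{1-\gamma}N^\rho/M$, then*

$$\phi(x_T)-\phi(x^*)\le MR^{1+\gamma}N^{-\rho}=O\big(MR^{1+\gamma}T^{-\rho}\big),\qquad \rho>\frac{1+\gamma}2.$$

**Proof** Take $C_0=\max\{3\pi_*^{-5},\ \alpha/(\beta(1-\alpha)\pi_1)\}$. We prove (10) for all $N>\pi_*$ by induction on the recursion. For $\pi_*<N\le1$ it follows from Lemma 1.

For $N>1$, apply Lemma 2. Since $r\rho=r/\nu-1$ and $r-2=\gamma r$, the first term of (10) reappears multiplied by

$$\alpha^r\pi_1^{-r\rho}+\beta^{r-2}\pi_2^{-r\rho}=\pi_1+\pi_2=1.$$

Also $\gamma\nu>1/4$, so $\pi_2^4\le\beta$. The coefficient of $H\delta$ is therefore

$$C_0N^5\big(\alpha\pi_1^5+\beta^{-1}\pi_2^5\big)+\frac\alpha\beta\le C_0N^5\big(1-(1-\alpha)\pi_1\big)+\frac\alpha\beta\le C_0N^5.$$

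This proves (10). The stated choice of $H$ gives $E=R^2/2$, and (5) with $y=x^*$ yields $\phi(x_T)-\phi(x^*)\le R^2/H$. ∎

### 3.2 Convergence Analysis of PB-SVRGE-LS

**Assumption 2.** *The function $f$ is a convex quadratic with Hessian $A$ and a minimizer $w^*$. There are $L\ge\mu>0$ such that, for all $z$,*

$$\mu\,z^TAz\le\|Az\|_q^2\le L\,z^TAz.$$

We put $\kappa=L/\mu$. For positive definite $A$, Assumption 2 is equivalent by duality to $\mu\|z\|_p^2\le z^TAz\le L\|z\|_p^2$. Thus $\kappa$ is the usual condition number for steepest descent in $\ell_p$.

**Assumption 3.** *Each $f_i$ is a quadratic, possibly non-convex, with Hessian $A_i$. There is $V\ge0$ such that, for all $z$,*

$$\frac1n\sum_{i=1}^n\|(A_i-A)z\|_q^q\le(V\,z^TAz)^{q/2}.$$

**Theorem 2.** *Let $1/2<\gamma<1$ and let Assumption 2 hold. Each epoch of Algorithm 1 has $T=O(\kappa^\theta)$ steps, and the following hold.*

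*(i) In the exact version, every epoch reduces $\|\nabla f\|_q$ by a factor of at least 4.*

*(ii) Let Assumption 3 also hold, and let $b^\gamma\ge C\,\mathfrak S\,\kappa^{6\theta}(V/\mu)^{q/2}/\omega$ for a suitable $C=C(\gamma,\alpha)$. With probability at least $1-\omega$, each of the first $\mathfrak S$ epochs reduces $\|\nabla f\|_q$ by a factor of at least 2.*

**Proof** The length bound follows from $N=128^{1/\rho}\kappa^\theta$.

Equip $\mathbb R^d/\ker A$ with the inner product $\langle x,y\rangle=x^TAy$, and set

$$\phi(w)=\frac1q\|\nabla f(w)\|_q^q.$$

This function is convex and vanishes at $w^*$. Its derivative in a direction $z$ is $\sigma_\gamma(\nabla f(w))\cdot Az$, so its gradient for this inner product is $\sigma_\gamma(\nabla f(w))$. The exact Powerball method on $f$ is therefore gradient descent on $\phi$. Moreover, $\frac12\|w-w^*\|^2=f(w)-f(w^*)$.

We verify Assumption 1 for $g_k=\sigma_\gamma(v_k)$, where we put $v_T=\nabla f(w_T)$. Write $e_k=v_k-\nabla f(w_k)$ and

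$$B(z)=\frac1q\|v_k+z\|_q^q-\frac1q\|v_k\|_q^q-\sigma_\gamma(v_k)\cdot z\ \ge0.$$

For real $x,y$, concavity and subadditivity of $t^{q/2}$ give $|x+y|^q+|x-y|^q\le2|x|^q+2|y|^q$. Hence $B(z)\le B(z)+B(-z)\le\frac2q\|z\|_q^q$. The middle expression in (4) equals

$$B\big(A(y-w_k)-e_k\big)-B(-e_k).$$

Using $\|z-e\|_q^q\le2\|z\|_q^q+2\|e\|_q^q$, we obtain (4) with $M=4L^{q/2}$ and any $\delta\ge4\max_k\|e_k\|_q^q$.

Let $G=\|\nabla f(\tilde w)\|_q$, which we may assume positive, and let $R^2=G^2/\mu$. Assumption 2 gives $\|\tilde w-w^*\|\le R$. The choices of $H$ and $N$ give $MHN^{-\rho}=R^{2/r}$, so the first term of (10) is $R^2/2$.

(i) Here $\delta=0$, and (5) gives $H\phi(w_T)\le R^2$. Thus $\|\nabla f(w_T)\|_q^q\le qG^q/32\le(G/4)^q$.

(ii) Put $\delta=G^q/(64C_0N^5)$, so that $E=R^2$ in (10). Consider a modified epoch that replaces $e_k$ by 0 whenever $4\|e_k\|_q^q>\delta$. It satisfies Assumption 1 on every sample path. By (5), it ends with $\|\nabla f(w_T)\|_q^q\le3qG^q/64\le(G/2)^q$. By (6), all its iterates satisfy $\|w_k-\tilde w\|\le3R$.

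For independent centered real variables and $1\le q\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum_jX_j|^q\le2\sum_j\mathbb E|X_j|^q$. Apply this to each coordinate of $e_k$ before replacement, conditionally on the past. It gives

$$\mathbb E\|e_k\|_q^q\le2b^{-\gamma}V^{q/2}(3R)^q.$$

By Markov's inequality, a replacement occurs at a given step with probability $O(N^5(V/\mu)^{q/2}b^{-\gamma})$. There are $O(\mathfrak SN)$ steps. For large enough $C$, a union bound shows that no replacement occurs with probability at least $1-\omega$. On that event the modified and actual algorithms coincide. ∎

Thus $O(\kappa^\theta\log(1/\varepsilon))$ steps reduce the gradient norm by a factor $\varepsilon\le1/2$. For $\gamma=0.9$, the main setting in the experiments of Yang (2023), take $\alpha=1/3$ and $\beta=1/2$. Then $\nu<0.828$ and $\theta<0.821$. With $\alpha=\sqrt2-1$ and $\gamma\to1$, the exponent tends to the silver value $0.786\ldots$

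Long steps are necessary for this gain. Let $\mu$ be the best constant in Assumption 2, attained at $z\notin\ker A$. Lagrange's condition gives $\sigma_\gamma(Az)=\mu\|Az\|_q^{\gamma-1}z$ modulo $\ker A$. Starting from $w^*+z$, an exact step with learning rate $c\|\nabla f\|_q^{1-\gamma}/L$ therefore multiplies the gradient by $1-c/\kappa$. Any rule with bounded $c$, including the standard choice $c=1$, needs order $\kappa\log(1/\varepsilon)$ steps when $\kappa$ is large.

**Corollary 1.** *Let $1/2<\gamma<1$. Let $f$ be twice continuously differentiable near a stationary point $w^*$, with $A=\nabla^2f(w^*)\succ0$ satisfying the inequalities of Assumption 2. If the exact version of Algorithm 1 starts close enough to $w^*$, every epoch at least halves $\|A(\tilde w-w^*)\|_q$.*

**Proof** Write $w=w^*+tz$, where $t=\|A(\tilde w-w^*)\|_q$. In the variable $z$, the epoch has the same form, with gradient field $t^{-1}\nabla f(w^*+tz)$. As $t\to0$, this field tends to $Az$ uniformly on compact sets. The epoch consists of a fixed number of continuous operations. Its output therefore tends to that of the quadratic epoch, uniformly over starting points with $\|Az\|_q=1$. By Theorem 2(i), the limiting output has $\|Az\|_q\le1/4$. Hence $t$ is at least halved whenever it is small enough. ∎

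## 4. Powered Optimization with Adaptive Learning Rates

We now use exact gradients and ask whether secant information can replace $L$ and $\mu$. Write $g_k=\nabla f(w_k)$, $s_k=w_k-w_{k-1}$ and $y_k=g_k-g_{k-1}$. We compare two rules. The first applies one secant test per epoch.

> **Algorithm 2: Powerball with adaptive long steps (PB-ALS)**
>
> **Input:** a non-stationary point $\tilde w$.
>
> Put $s=-\sigma_\gamma(\nabla f(\tilde w))$, $y=\nabla f(\tilde w+s)-\nabla f(\tilde w)$ and $\hat L=\hat\mu=\|y\|_q^2/(s\cdot y)$. Repeat the following.
>
> 1. From $\tilde w$, run one exact trial epoch of Algorithm 1 with constants $\hat L,\hat\mu$. Let $w^+$ be its output, $g=\nabla f(\tilde w)$ and $g^+=\nabla f(w^+)$.
> 2. If $\|g^+\|_q\le\|g\|_q/4$, set $\tilde w=w^+$.
> 3. Otherwise keep $\tilde w$ and test
> $$\frac Hq\|g^+\|_q^q+\frac12(g^++g)\cdot(w^+-\tilde w)\le\frac{\|g\|_q^2}{2\hat\mu}.\tag{11}$$
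> If (11) holds, halve $\hat\mu$. If it fails, double $\hat L$.

The second is the BB rule, with lengths measured in the norm that defines the method.

> **Algorithm 3: Powerball with BB steps (PB-BB)**
>
> **Input:** $w_0$ and $\eta_0>0$. With $J(g)=\|g\|_q^{1-\gamma}\sigma_\gamma(g)$, iterate
> $$w_{k+1}=w_k-\eta_kJ(g_k),\qquad \eta_{k+1}=\frac{\|s_{k+1}\|_p^2}{s_{k+1}\cdot y_{k+1}}.$$

**Remark 2.**

(i) At $\gamma=1$, PB-BB is the method of Raydan's theorem. On a strictly convex quadratic, $\eta_k\in[1/L,1/\mu]$ for all $k\ge1$.

(ii) Yang (2023) uses a different denominator, $s_k\cdot(\sigma_\gamma(g_k)-\sigma_\gamma(g_{k-1}))+\tau\|s_k\|_2^2$. Lemma 1 of that paper needs its first term to be nonnegative, and this can fail on a strictly convex quadratic. Take $0<t<1$, $t^\gamma<c<t^{2\gamma-1}$, $g_0=(1,t)$, $g_1=g_0+\epsilon(-c,1)$ and $s_1=-\eta_0\sigma_\gamma(g_0)$. Then $s_1\cdot y_1>0$, so some $A\succ0$ satisfies $As_1=y_1$. But the first term equals $-\eta_0[\epsilon\gamma(t^{2\gamma-1}-c)+O(\epsilon^2)]$, which is negative for small $\epsilon>0$. For a suitable $\eta_0$, the whole denominator vanishes. PB-BB has no such sign problem, yet it can still diverge.

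### 4.1 Convergence Analysis of PB-ALS

**Theorem 3.** *Let $1/2<\gamma<1$, let Assumption 2 hold, and let $0<\varepsilon\le1/2$. PB-ALS reduces $\|\nabla f\|_q$ by the factor $\varepsilon$ within $O(\kappa^\theta\log(1/\varepsilon))$ gradient evaluations, including those of rejected epochs.*

**Proof** The initial $s$ is not in $\ker A$, since it is not orthogonal to $\nabla f(\tilde w)$. As $y=As$, the initial estimates lie in $[\mu,L]$.

Put $G=\|g\|_q$. In every trial epoch,

$$MHN^{-\rho}=(L/\hat L)^{q/2}(G^2/\hat\mu)^{1/r}.$$

If $\hat L\ge L$, the defect is therefore at most $G^2/(2\hat\mu)$. Because $f$ is quadratic, the second term in (11) equals $f(w^+)-f(\tilde w)$. So (5) with $y=w^*$ implies (11). It follows that $\hat L$ is doubled only when $\hat L<L$.

If (11) holds and $\hat\mu\le\mu$, then $f(\tilde w)-f(w^+)\le G^2/(2\hat\mu)$. Hence $\|g^+\|_q^q\le qG^q/32\le(G/4)^q$, and the epoch is accepted. It follows that $\hat\mu$ is halved only when $\hat\mu>\mu$.

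Consequently $\hat L/\hat\mu\le4\kappa$ throughout. Each rejection doubles this ratio, so the costs of the rejected epochs are bounded by a geometric sum of size $O(\kappa^\theta)$. At most $\lceil\log_4(1/\varepsilon)\rceil$ accepted epochs are needed, each of cost $O(\kappa^\theta)$. ∎

### 4.2 Divergence Analysis of PB-BB

Let $f(w)=\frac12w^TAw$ and $L(A)=\max_{\|z\|_p=1}z^TAz$.

**Theorem 4.** *Let $0<\gamma<1$ and $d\ge4$. There are a nonempty open set $\mathcal A$ of positive definite matrices, a nonempty open cone $\mathcal C\subset\mathbb R^d$, an open interval $I$ and a constant $c>0$ with the following property. If $A\in\mathcal A$, $g_0\in\mathcal C$ and $\eta_0\in I$, then PB-BB satisfies*

$$\|g_{5j}\|_q\ge c\,2^j\|g_0\|_q\qquad\text{for all }j\ge0.$$

*The interval $I$ contains $1/L(A)$ for every $A\in\mathcal A$.*

**Proof** The map $J$ is the gradient of $\frac12\|\cdot\|_q^2$. It is continuous, odd and homogeneous of degree one, and $\|J(g)\|_p=\|g\|_q$. The iteration reads

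$$g_{k+1}=g_k-\eta_kAJ(g_k),\qquad \eta_{k+1}=\frac{\|g_k\|_q^2}{J(g_k)^TAJ(g_k)}.\tag{12}$$

*Step 1: a plane with unequal curvatures.* For small $t>0$, put $m=t^{(1-\gamma)/4}$. Let $z_1,z_2$ be the $\ell_q$-unit vectors in the directions

$$(1,1,t,t,0,\dots,0)\quad\text{and}\quad(1,-1,m,-m,0,\dots,0).$$

Then $J(z_1)\cdot z_2=J(z_2)\cdot z_1=0$. On the plane $P$ that they span, the norm is smooth near $z_1$ and $z_2$. The second derivatives of $\frac12\|\cdot\|_q^2$ at $z_1$ along $z_2$, and at $z_2$ along $z_1$, are

$$c_1=\gamma\sum_{i\le4}|(z_1)_i|^{\gamma-1}(z_2)_i^2,\qquad c_2=\gamma\sum_{i\le4}|(z_2)_i|^{\gamma-1}(z_1)_i^2.$$

As $t\to0$, we have $c_1\to\infty$ and $c_2\to\gamma$. Fix $t$ so that $c_1\ge14$, $0<c_2<1$ and $c_1c_2>1$. Put

$$\chi=1-c_2,\qquad \Gamma=\frac12\Big(1-\frac{c_1}{1+\chi^2}\Big)<-3.$$

*Step 2: the matrix.* Let $a_1$ be the normalization of $z_1+\epsilon z_2$. Let $a_2$ be the normalization of $z_2-\epsilon'z_1$, with $\epsilon'$ chosen so that $J(a_1)\cdot a_2=0$. Taylor expansion gives $\epsilon'=c_1\epsilon+O(\epsilon^2)$ and

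$$\xi:=J(a_2)\cdot a_1=(1-c_1c_2)\epsilon+O(\epsilon^2).$$

We let $\epsilon\uparrow0$, so that $\xi\to0$ through positive values. Set $\Lambda=\xi^{-2}$ and $A_0=\Lambda a_1a_1^T+a_2a_2^T$.

Write $g=ua_1+va_2$ and $K(u,v)=\frac12\|g\|_q^2$. For $A=A_0$, iteration (12) on $P$ becomes

$$u^+=u-\Lambda\eta K_u,\qquad v^+=v-\eta K_v,\qquad \eta^+=\frac{2K}{\Lambda K_u^2+K_v^2}.\tag{13}$$

We need two expansions, both uniform as $\xi\to0$. If $u/v=O(\xi)$, then

$$2K\sim v^2,\qquad K_v\sim v,\qquad K_u=\xi v+(c_2+o(1))u.\tag{14}$$

If $x=v/u=O(\xi)$, write $2K=u^2\psi(x)$. Here $\psi(0)=1$, $\psi'(0)=0$ and $\psi''(0)\to2c_1$, and $\psi'''$ is uniformly bounded near 0. Since $K_u=u(\psi-x\psi'/2)$ and $K_v=u\psi'/2$,

$$K_u=u\big(1+O(|x|^3)\big),\qquad K_v=(c_1+o(1))v,\qquad \Lambda\eta^+=1+(c_1+o(1))x^2.\tag{15}$$

*Step 3: five iterations.* Suppose that

$$v_0=1,\qquad |u_0|\le\xi^{3/2},\qquad |\Lambda\eta_0-1|\le\xi.\tag{16}$$

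Apply (13), using (14) for the first two iterations and (15) for the next three. The following holds uniformly over (16), where $\asymp$ denotes equality up to positive constant factors.

| $k$ | $u_k$ | $v_k$ | $\eta_k$ |
|---|---|---|---|
| 1 | $\sim-\xi$ | $\sim1$ | $\sim1/2$ |
| 2 | $\sim-\chi/(2\xi)$ | $\sim1/2$ | $\sim1/(1+\chi^2)$ |
| 3 | $\asymp\xi^{-3}$ | $\sim\Gamma$ | $\Lambda\eta_3-1\asymp\xi^2$ |
| 4 | $\asymp-\xi^{-1}$ | $\sim\Gamma$ | $\Lambda\eta_4-1=O(\xi^6)$ |
| 5 | $O(\xi^2)$ | $\sim\Gamma$ | $\Lambda\eta_5-1=O(\xi^2)$ |

For the first two rows, $K_u\sim\xi$ at $g_0$ and $K_u\sim\chi\xi$ at $g_1$. For the third, $u_3\sim-\Lambda\eta_2u_2$ and $v_3\sim(1-c_1\eta_2)v_2$. The last two use

$$u_4=u_3\big[1-\Lambda\eta_3(1+O(\xi^9))\big],\qquad u_5=u_4\big[1-\Lambda\eta_4(1+O(\xi^3))\big].$$

We can therefore fix $\xi$ so small that (16) implies

$$|v_5|>2,\qquad |u_5/v_5|<\xi^{3/2},\qquad |\Lambda\eta_5-1|<\xi.\tag{17}$$

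*Step 4: stability.* Write a general gradient as $g=ua_1+va_2+g^\perp$, with $g^\perp\in P^\perp$. Five iterations of (12) depend continuously on $(A,g_0,\eta_0)$ near the compact set of Step 3, because all denominators there are positive. Hence, for $A=A_0$ and some $\delta_0>0$, (17) holds on the compact set $\mathcal K$ defined by (16) and $\|g_0^\perp\|_2\le\delta_0$. The matrix $A_0$ leaves $g^\perp$ unchanged in (12), so also $\|g_5^\perp/v_5\|_2<\delta_0$.

By compactness, these strict inequalities persist on $\mathcal K$ for all symmetric $A$ in a neighborhood of $A_0$. That neighborhood contains a nonempty open set $\mathcal A$ of positive definite matrices. For $A\in\mathcal A$, five iterations followed by division of the gradient by $v_5$ map $\mathcal K$ into itself. Homogeneity then gives $|v_{5j}|\ge2^j|v_0|$.

The claim follows with

$$\mathcal C=\{v>0,\ |u|<\xi^{3/2}v,\ \|g^\perp\|_2<\delta_0v\},\qquad I=\{\eta:|\Lambda\eta-1|<\xi\}.$$

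Finally, $\Lambda\le L(A_0)\le\Lambda+1$, so $1/L(A)\in I$ for all $A$ close enough to $A_0$. ∎

## 5. Conclusion

On convex quadratics and for $1/2<\gamma<1$, learning rates alone make the iteration complexity of the Powerball method sublinear in the condition number. With exact gradients, a secant test finds such rates without any problem constant. The $\ell_p$ BB rule, by contrast, can diverge for every $\gamma\in(0,1)$.

Several questions are not settled here. We do not prove that $\theta$ is optimal, or that acceleration is impossible for $\gamma\le1/2$. For non-quadratic objectives, the Powerball guarantee is only local. The mini-batch size in Theorem 2(ii) is independent of $n$ and $d$ for given $\kappa$ and $V/\mu$, but it is large. That part of the theorem reduces the number of iterations, and we do not claim that it reduces the number of component gradients.
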